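# Matrix-independent over-relaxation of multisplitting methods with K + 1 parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** For H-matrices, the known range of the outer parameter in the multisplitting method with $K+1$ relaxation parameters shrinks to $(0,1]$ as the spectral radius $\rho$ of the absolute Jacobi matrix tends to 1. We show that this collapse can be avoided when the splittings drop different entries. For H-compatible splittings that keep the diagonal, one inner step, and scalar or suitably matched weights, the bound $2/(1+\rho)$ can be multiplied by $1+\delta\rho^2$, with an explicit $\delta$. With equal weights, equal inner parameters and no entry dropped twice, convergence holds for all H-matrices exactly when the combined parameter is at most $(4K+2)/(3K+3)$. A smaller matrix-independent margin is proved for positive diagonal weights and any fixed inner counts, provided that the inner parameters are at most 1 and no entry is dropped by all splittings. For varying counts, we remove the diagonal hypothesis and determine the parameter domain of the resulting class up to its boundary.

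*MSC:* 65F10; 65F15

*Keywords:* Multisplitting; H-matrix; M-matrix; Over-relaxation; Additive Schwarz method

## 1. Introduction

We are concerned with iterative methods for
$$Ax=b, \tag{1.1}$$
where $A\in\mathbb R^{n\times n}$ is an H-matrix and $b\in\mathbb R^n$. Write $A=D-B$ with $D=\operatorname{diag}(A)$, and put $\rho=\rho(|D|^{-1}|B|)<1$. Multisplitting methods go back to O'Leary and White [1]. Frommer and Mayer [2] proved convergence of relaxed versions for $0<\omega<2/(1+\rho)$, and Mas et al. [3] allowed varying numbers of inner steps. Cheng, Huang, Jing and Zhang [4] gave each of the $K$ splittings $A=M_k-N_k$ its own parameter $\omega_k$. Their main result [4, Theorem 3.1] assumes H-compatible splittings with $\operatorname{diag}(|M_k|)\le|D|$ and gives convergence for
$$0<\omega_k<\frac2{1+\rho},\qquad 0<\omega<\frac2{1+\bar\rho},\qquad \bar\rho=\max_k\{|1-\omega_k|+\omega_k\rho\}. \tag{1.2}$$
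Bounds of the same form are known for incomplete factorizations [5], block diagonally dominant matrices [6], complementarity problems [7] and asynchronous Richardson iterations [8].

Such bounds come from majorizing the iteration matrix by a nonnegative matrix. They leave almost no room for over-relaxation when $\rho$ is near 1, as it is for discretized elliptic equations. If every splitting is the Jacobi splitting, this cannot be helped. We show that the situation changes when different splittings drop different entries of $A$ into $N_k$.

Our main result, Theorem 3.1, concerns one inner step and a class of weights that includes all scalar weights. If the splittings that drop any given entry carry at most a fraction $\gamma$ of the total weight, then $2/(1+\rho)$ can be replaced by
$$\frac{2(1+\delta\rho^2)}{1+\rho}>1+\delta,\qquad \delta=\frac{1-\gamma}{3(1+\gamma)}.$$
The constant $\delta$ is optimal for $\gamma=1/K$ (Theorem 3.2). The resulting threshold is $10/9$ for two splittings and tends to $4/3$ as $K$ grows. We know of no earlier matrix-independent range beyond 1 for these methods on general H-matrices. Majorization cannot give one, so the proof uses a different norm, built from partial sums of the local solutions.

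Two further theorems treat several inner steps. Theorem 3.4 gives a matrix-independent margin for fixed inner counts, positive diagonal weights and $\omega_k\le1$, if no entry is dropped by all splittings. Theorem 3.5 treats varying counts and arbitrary weights. It contains [4, Theorem 3.1], with one hypothesis fewer and a larger parameter domain.

Section 2 contains notation and two lemmas. Section 3 gives the convergence theorems, Section 4 gives examples, and Section 5 concludes.

## 2. Notation and preliminaries

Absolute values and inequalities are taken entrywise, and $\|\cdot\|$ is the maximum norm. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{pp}|$ and off-diagonal entries $-|a_{pq}|$. We call $A$ an H-matrix if $\langle A\rangle$ is a nonsingular M-matrix. In that case $D$ is nonsingular, and $J=|D|^{-1}|B|$ satisfies $\rho=\rho(J)<1$; see [2]. A splitting $A=M-N$ is H-compatible if $\langle A\rangle=\langle M\rangle-|N|$.

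**Definition 2.1** ([1]). A multisplitting $\{M_k,N_k,E_k\}_{k=1}^K$ of $A$ consists of splittings $A=M_k-N_k$ with $M_k$ nonsingular, and diagonal weights $E_k\ge0$ with $\sum_kE_k=I$.

**Algorithm 2.1** ([4, Algorithm 2.3]). Choose $x^{(0)}$, positive parameters $\omega,\omega_1,\dots,\omega_K$, and inner counts $s(k,i)\ge1$. For $i=1,2,\dots$, set $y^{(k,0)}=x^{(i-1)}$ for each $k$ and compute
$$y^{(k,j)}=(1-\omega_k)y^{(k,j-1)}+\omega_kM_k^{-1}\big(N_ky^{(k,j-1)}+b\big),\qquad j=1,\dots,s(k,i),$$
$$x^{(i)}=(1-\omega)x^{(i-1)}+\omega\sum_kE_k\,y^{(k,s(k,i))}.$$

Convergence always means convergence to $A^{-1}b$ from every $x^{(0)}$. With $T_k=M_k^{-1}N_k$ and $R_k=(1-\omega_k)I+\omega_kT_k$, step $i$ multiplies the error by
$$H_i=(1-\omega)I+\omega\sum_kE_kR_k^{s(k,i)}. \tag{2.1}$$

The first lemma is a standard normalization.

**Lemma 2.1.** *Let $A$ be an H-matrix with H-compatible splittings $A=M_k-N_k$, and let $\rho<r<1$. After a row scaling and a positive diagonal similarity, we have $D=I$, $\|B\|<r$ and*
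$$M_k=I+\Delta_k-F_k,\qquad N_k=\Delta_k+B-F_k,\qquad (F_k)_{pq}=f_k(p,q)\,b_{pq},$$
*where $\Delta_k\ge0$ is diagonal and $0\le f_k(p,q)\le1$. If $\operatorname{diag}(|M_k|)\le|D|$, then $\Delta_k=0$.*

**Proof.** The vector $u=(rI-J)^{-1}(1,\dots,1)^{\mathrm T}$ is positive, and $Ju<ru$. With $U=\operatorname{diag}(u)$, replace each matrix $X\in\{A,M_k,N_k\}$ by $U^{-1}D^{-1}XU$. Then $D=I$ and $\|B\|<r$.

Let $m_{pq}$ and $n_{pq}$ be the entries of $M_k$ and $N_k$. For $p\ne q$, H-compatibility reads $|m_{pq}-n_{pq}|=|m_{pq}|+|n_{pq}|$, so $m_{pq}$ lies between $0$ and $a_{pq}$. On the diagonal it reads $|1+n_{pp}|=1+|n_{pp}|$, so $n_{pp}\ge0$. The last assertion follows at once. □

This normalization replaces all $H_i$ by $U^{-1}H_iU$ and preserves every hypothesis used below. The next inequality is the key to the main theorem.

**Lemma 2.2.** *Let $0<\gamma\le1$, $\delta=\frac{1-\gamma}{3(1+\gamma)}$ and $0\le\tau\le4/(1+\delta)^2$. Put*
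$$h_0(x)=\sqrt{x^2+\tau\big(1-(1+\delta)x\big)}.$$
*There is a concave function $\sigma$ on $[0,1+\gamma]$, zero at $0$ and positive elsewhere, such that $h_0(m)>0$ and*
$$h_0(m+c)\,\sigma(a)+c\,\sigma(m-a)\le h_0(m)\,\sigma(a+c) \tag{2.2}$$
*whenever $0<m\le1$, $0\le a\le m$ and $0\le c\le\gamma$.*

**Proof.** By the bound on $\tau$, there is a complex number with modulus $\sqrt\tau$ and real part $(1+\delta)\tau/2$. Its distance from the real number $x$ is $h_0(x)$, so $h_0$ is well defined and convex. Also
$$h_0(1)^2=1-\delta\tau,\qquad h_0(1+\gamma)^2=(1+\gamma)^2-\tfrac13(1+2\gamma)\tau .$$
We first find $\sigma$ and $\beta_0>0$ with
$$\gamma=\beta_0\sigma(\gamma),\qquad h_0(1)=\beta_0\sigma(1),\qquad h_0(1+\gamma)\le\beta_0\sigma(1+\gamma). \tag{2.3}$$
If $\delta\tau=0$, take $\sigma(x)=x$ and $\beta_0=1$. Otherwise $\gamma<1$ and
$$1>h_0(1)\ge\frac{1-\delta}{1+\delta}=\frac{1+2\gamma}{2+\gamma}>\gamma .$$
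The function $\gamma\sin\varphi/\sin(\gamma\varphi)$ tends to 1 as $\varphi\to0$ and equals $\gamma$ at $\varphi=\pi/(1+\gamma)$. It therefore equals $h_0(1)$ at some $\varphi\in(0,\pi/(1+\gamma))$. Take $\sigma(x)=\sin(\varphi x)$ and $\beta_0=\gamma/\sigma(\gamma)$. The two equalities in (2.3) then hold.

For the inequality, consider
$$\Phi(y)=\beta_0^2\,\frac{\sin^2(\varphi\sqrt y)}{y}=\beta_0^2\varphi^2\prod_{j\ge1}\Big(1-\frac{\varphi^2y}{j^2\pi^2}\Big)^2,\qquad 0<y\le(1+\gamma)^2 .$$
Each factor is nonnegative, nonincreasing and convex. These properties pass to products and limits, so $\Phi$ is convex. Extrapolating from $\Phi(\gamma^2)=1$ and $\Phi(1)=1-\delta\tau$ gives
$$\Phi\big((1+\gamma)^2\big)\ge1-\frac{1+2\gamma}{1-\gamma^2}\,\delta\tau=\frac{h_0(1+\gamma)^2}{(1+\gamma)^2}.$$
This proves (2.3).

The convex function $h_0-\beta_0\sigma$ vanishes at 1 and is nonpositive at $1+\gamma$, so it is nonnegative on $[0,1]$. Hence $\beta:=h_0(m)/\sigma(m)\ge\beta_0>0$. The convex function $h_0-\beta\sigma$ vanishes at $m$ and is nonpositive at $1+\gamma$, so $h_0(m+c)\le\beta\sigma(m+c)$. Concavity of $\sigma$ and (2.3) give $c\le\beta_0\sigma(c)\le\beta\sigma(c)$.

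Both choices of $\sigma$ satisfy Ptolemy's identity
$$\sigma(m+c)\sigma(a)+\sigma(c)\sigma(m-a)=\sigma(m)\sigma(a+c).$$
Multiplying it by $\beta$ and using the last two bounds yields (2.2). □

## 3. Convergence of multisplitting methods with K + 1 parameters

We begin with $s(k,i)=1$. The iteration matrix (2.1) is then
$$H=I-\sum_kW_kM_k^{-1}A, \tag{3.1}$$
where $W_k=\omega\omega_kE_k$. We allow general diagonal $W_k$ in order to include Schwarz methods.

**Theorem 3.1.** *Let $A$ be an H-matrix, and let $A=M_k-N_k$, $1\le k\le K$, be H-compatible splittings with $\operatorname{diag}(|M_k|)\le|D|$. Let $W_k\ge0$ be diagonal matrices with nonsingular sum. Suppose that, for some $w>0$ and $0<\gamma\le1$,*

(a) $\sum_kW_k\le wI$;

(b) $\sum_kW_k|N_k|\le\gamma w|B|$;

(c) $W_k|D-M_k|\le|B|W_k$ *for every $k$.*

*Then the matrix (3.1) satisfies $\rho(H)<1$ whenever*
$$w<\frac{2(1+\delta\rho^2)}{1+\rho},\qquad\delta=\frac{1-\gamma}{3(1+\gamma)}. \tag{3.2}$$
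*In particular, $w\le1+\delta$ is sufficient for every value of $\rho$.*

Given (a), condition (b) always holds with $\gamma=1$. Condition (c) always holds when the weights are multiples of $I$.

**Proof.** The bound in (3.2) is at most 2, and it exceeds $1+\delta$ by
$$\frac{(1-\rho)(1-\delta-2\delta\rho)}{1+\rho}>0.$$
Increasing $w$ preserves (a) and (b), so we may assume $1+\delta\le w<2$. Choose $r\in(\rho,1)$ with $w(1+r)\le2(1+\delta r^2)$, and apply Lemma 2.1.

Define $v(p)\in\mathbb R^K$ by $v_k(p)=(W_k)_{pp}/w$, and let $m_p=\|v(p)\|_1\in(0,1]$. Whenever $b_{pq}\ne0$, conditions (b) and (c) say that
$$\sum_kv_k(p)\big(1-f_k(p,q)\big)\le\gamma,\qquad v_k(p)f_k(p,q)\le v_k(q). \tag{3.3}$$

We show that $H$ has no eigenvalue on the unit circle. Suppose $Hz=\zeta z$ with $|\zeta|=1$. Put $\varepsilon=(1-\zeta)/w$ and $\tau=|\varepsilon|^2\le4/w^2$. Since $2\operatorname{Re}\varepsilon=w\tau$, the function $h(x)=|x-\varepsilon|$ satisfies $h(x)^2=x^2+\tau(1-wx)$ for real $x$. Take $h_0$ and $\sigma$ from Lemma 2.2. We claim that
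$$h(x)\le h_0(x)\quad(x\ge0),\qquad h(m)\ge r\,h_0(m)>0\quad(0<m\le1). \tag{3.4}$$
The first inequality follows from $w\ge1+\delta$. For the second, note that
$$m^2+\tau\ge\tau(1+m^2w^2/4)\ge\tau m(1+w^2/4).$$
Therefore
$$\begin{aligned}h(m)^2-r^2h_0(m)^2&=(1-r^2)(m^2+\tau)-\tau m\big(w-r^2(1+\delta)\big)\\&\ge\tau m\Big[\Big(1-\frac{w(1+r)}2\Big)\Big(1-\frac{w(1-r)}2\Big)+\delta r^2\Big].\end{aligned}$$
Inside the bracket, the first factor is at least $-\delta r^2$ and the second lies in $(0,1)$. This proves (3.4).

Let $y_k=T_kz$, and put $S_p(t)=\sum_kt_k(y_k)_p$ for $t\in\mathbb R^K$. Since $M_k^{-1}A=I-T_k$, the eigenvalue equation reads
$$S_p(v(p))=(m_p-\varepsilon)z_p. \tag{3.5}$$
Define
$$\Lambda=\sup\Big\{\frac{|S_p(t)|}{\sigma(\|t\|_1)}:\ 1\le p\le n,\ \ 0\le t\le v(p),\ \ t\ne0\Big\}.$$
This is finite because $\sigma(x)\ge x\sigma(1)$ on $[0,1]$.

Fix $p$ and $t$ as in the supremum. For each $q$ with $b_{pq}\ne0$, define $t^q\in\mathbb R^K$ by $t^q_k=t_kf_k(p,q)$, and put $a_q=\|t^q\|_1$ and $c_q=\|t\|_1-a_q$. By (3.3), $0\le t^q\le v(q)$ and $0\le c_q\le\gamma$. The equations $y_k=F_ky_k+(B-F_k)z$ give
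$$S_p(t)=\sum_{q:\,b_{pq}\ne0}b_{pq}\big(S_q(t^q)+c_qz_q\big). \tag{3.6}$$
By (3.5) and the linearity of $S_q$,
$$(m_q-\varepsilon)\big(S_q(t^q)+c_qz_q\big)=(m_q+c_q-\varepsilon)S_q(t^q)+c_qS_q\big(v(q)-t^q\big).$$
Taking absolute values and using (3.4) and (2.2), we obtain
$$\begin{aligned}r\,h_0(m_q)\,\big|S_q(t^q)+c_qz_q\big|&\le\Lambda\big[h_0(m_q+c_q)\sigma(a_q)+c_q\sigma(m_q-a_q)\big]\\&\le\Lambda\,h_0(m_q)\,\sigma(\|t\|_1).\end{aligned}$$
Substitution in (3.6) yields $\Lambda\le\Lambda\|B\|/r$. Since $\|B\|<r$, we have $\Lambda=0$. Now (3.4) and (3.5) give $z=0$.

Finally, replace $B$ and all $F_k$ by $\theta B$ and $\theta F_k$, where $0\le\theta\le1$. The argument above applies to each resulting matrix $H(\theta)$, so none has an eigenvalue of modulus 1. These matrices depend continuously on $\theta$, and $H(0)=I-\sum_kW_k$ is diagonal with entries in $(-1,1)$. Hence $\rho(H(1))<1$. □

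The constant $\delta$ cannot be increased when $\gamma=1/K$. The condition $\sum_k|N_k|\le|B|$ in the next theorem holds, for instance, if the $N_k$ have zero diagonals and disjoint supports.

**Theorem 3.2.** *Let $K\ge2$, $E_k=I/K$, $s(k,i)=1$ and $\omega_1=\dots=\omega_K$. The following are equivalent.*

(i) *Algorithm 2.1 converges for every H-matrix, of any order, and all H-compatible splittings with $\sum_k|N_k|\le|B|$.*

(ii) $\displaystyle\omega\omega_1\le\frac{4K+2}{3K+3}$.

*The equivalence remains true if (i) is restricted to M-matrices.*

**Proof.** Put $w=\omega\omega_1$. In (i), the $N_k$ have zero diagonals, and Theorem 3.1 applies with $\gamma=1/K$. Since $1+\delta=(4K+2)/(3K+3)$, (ii) implies (i).

Conversely, let $n\ge2K$ be a multiple of $K$, and let $(Pz)_p=z_{p+1}$, with indices modulo $n$. Take the M-matrix $A=I-\rho P$, where $0<\rho<1$. Let $N_k$ agree with $\rho P$ in the rows $p\equiv k\pmod K$ and vanish in the others. These splittings satisfy the conditions in (i).

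We have $(T_kz)_p=\rho^jz_{p+j}$, where $j\in\{1,\dots,K\}$ is determined by $p+j-1\equiv k\pmod K$. Hence
$$H=(1-w)I+w\,g(\rho P),\qquad g(\xi)=\frac1K\sum_{j=1}^K\xi^j. \tag{3.7}$$
Put $\mu_1=(K+1)/2$ and $\mu_2=(K+1)(2K+1)/6$. As $\theta\to0$,
$$|1-w+w\,g(e^{\mathrm i\theta})|^2=1+w(w\mu_1^2-\mu_2)\theta^2+O(\theta^3). \tag{3.8}$$
If $w>\mu_2/\mu_1^2=(4K+2)/(3K+3)$, this exceeds 1 for $\theta=2\pi/n$ and $n$ large. Since $e^{2\pi\mathrm i/n}$ is an eigenvalue of $P$, we get $\rho(H)>1$ for $\rho$ close to 1. □

**Corollary 3.3.** *Let $A$ be an H-matrix.*

(i) *Let $M_1$ and $M_2$ be the lower and upper triangular parts of $A$, each including the diagonal. The relaxed mean of the forward and backward Gauss–Seidel steps,*
$$x\mapsto x+\tfrac\omega2\,(M_1^{-1}+M_2^{-1})(b-Ax),$$
*converges for $0<\omega\le10/9$.*

(ii) *Let $\Omega_1,\dots,\Omega_K$ cover $\{1,\dots,n\}$, with restriction matrices $Q_k$, and let $1\le\nu'\le\nu$. Suppose that each index lies in at most $\nu$ of the sets and that, whenever $a_{pq}\ne0$, at most $\nu'$ of them contain $p$ but not $q$. Then the additive Schwarz iteration*
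$$x\mapsto x+\theta\sum_kQ_k^{\mathrm T}(Q_kAQ_k^{\mathrm T})^{-1}Q_k(b-Ax)$$
*converges for*
$$0<\theta\le\frac1\nu\Big(1+\frac{\nu-\nu'}{3(\nu+\nu')}\Big).$$

**Proof.** Part (i) follows from Theorem 3.2 with $K=2$. For (ii), let $M_k$ agree with $A$ on $\Omega_k\times\Omega_k$ and with $D$ elsewhere, and put $W_k=\theta Q_k^{\mathrm T}Q_k$. The iteration matrix is (3.1). Conditions (a) and (b) hold with $w=\theta\nu$ and $\gamma=\nu'/\nu$. Condition (c) holds because $D-M_k$ is supported on $\Omega_k\times\Omega_k$. □

**Remark 3.1.** The standard matrix-independent range for additive Schwarz on M-matrices is $0<\theta\le1/\nu$ [9,10]. For $\nu\ge2$, part (ii) enlarges it as soon as every coupled pair of indices lies in a common subdomain.

We turn to several inner steps and weights that need not satisfy (c). The proof uses the classical random-walk interpretation of the Neumann series [11]. Its comparison of walks after different numbers of steps is in the spirit of the zero–two law [12].

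**Theorem 3.4.** *Let $K\ge2$, let $A$ be an H-matrix, and let the splittings be H-compatible with $\operatorname{diag}(|M_k|)\le|D|$. Suppose that for every $(p,q)$ there is a $k$ with $(N_k)_{pq}=0$. For all $k$, let $s(k,i)=s_k$, $0<\omega_k\le1$ and $\omega_k^{s_k}E_k\ge\eta I$, where $\eta>0$. Then Algorithm 2.1 converges for*
$$0<\omega\le1+\kappa,\qquad\kappa=\frac{\eta^L}{8L^4},\qquad L=2+\sum_ks_k.$$

**Proof.** Apply Lemma 2.1. If $y=T_kz$, then $\|y\|\le r\max\{\|y\|,\|z\|\}$, so $\|T_k\|\le r$. Thus $G=\sum_kE_kR_k^{s_k}$ has $\|G\|<1$. Let $Gz=\lambda z$ with $z_{p_0}=1=\|z\|$. Since
$$|1-\omega+\omega\lambda|^2=1-\omega\big[1-|\lambda|^2-(\omega-1)|1-\lambda|^2\big],$$
it suffices to prove
$$\kappa|1-\lambda|^2<1-|\lambda|^2. \tag{3.9}$$

*Step 1: a marked walk.* Run a Markov chain $p_0,p_1,\dots$ that moves from $p$ to $q$ with probability $|b_{pq}|$, and to an absorbing state $0$ with the remaining probability. Attach a set $C_t\subset\{1,\dots,K\}$ to step $t\ge1$ as follows. For a step $p\to q\ne0$, include each $k$ independently with probability $1-f_k(p,q)$. For a step ending at $0$, choose a singleton uniformly at random. Call $t$ a *$k$-mark* if $k\in C_t$. Almost surely there are infinitely many $k$-marks for every $k$, and no $C_t$ is the full set.

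Let $Z_t$ be $z_{p_t}$ times the product of the signs of the entries of $B$ traversed so far, with $Z_t=0$ after absorption. The expansion $T_k=\sum_{j\ge0}F_k^j(B-F_k)$ shows that the expected value of $Z$ at the first $k$-mark is $(T_kz)_{p_0}$. By the strong Markov property, its expected value at the $j$th $k$-mark is $(T_k^jz)_{p_0}$.

Using independent extra randomness, define times $X_0=0,X_1,\dots$. At time $X_l$, choose $k$ with probability $(E_k)_{pp}$, where $p$ is the current state; in state $0$ use $p=1$. Then advance by a number of $k$-marks that is binomial with parameters $s_k$ and $\omega_k$. The binomial expansion of $R_k^{s_k}$ and the strong Markov property give $\mathbb EZ_{X_l}=(G^lz)_{p_0}=\lambda^l$. As $|Z_t|\le1$,
$$\mathbb E|Z_{X_l}-\lambda^l|^2\le1-|\lambda|^{2l}\le l(1-|\lambda|^2).$$

Let $\phi_k(t)$ be the $s_k$th $k$-mark after $t$. Let $\mathcal S_l$ be the set of all times $\phi_{k_l}\circ\dots\circ\phi_{k_1}(0)$, with $\mathcal S_0=\{0\}$. Given the whole marked walk, $X_l$ takes each value in $\mathcal S_l$ with probability at least $\eta^l$. Consequently
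$$\Xi=\max_{1\le l\le L}\ \max_{t\in\mathcal S_l}|Z_t-\lambda^l|\qquad\text{satisfies}\qquad\mathbb E\,\Xi^2\le L^2\eta^{-L}(1-|\lambda|^2). \tag{3.10}$$

*Step 2: a lower bound for $\Xi$.* Fix a marked walk. Let $\mathcal S=\bigcup_l\mathcal S_l$, and let $I_k(t)$ count the $k$-marks in $[1,t]$. Call a positive $t\in\mathcal S$ *new* if $I_k(t')<I_k(t)$ for every $k$ and every smaller $t'\in\mathcal S$.

There are at most $\sum_ks_k=L-2$ new times. To see this, label each new $t$ by a pair $(k,\ I_k(t)\bmod s_k)$ with $k\notin C_t$. Suppose that two new times $t'<t$ have the same label. Applying $\phi_k$ to $t'$ zero or more times gives $t''\in\mathcal S$ with $I_k(t'')=I_k(t)$. Either $t''=t'$, or $t''$ is a $k$-mark while $t$ is not. In both cases $t''<t$, which contradicts the newness of $t$.

Put $u_0=0$ and $u_{j+1}=\min_k\phi_k(u_j)$. The maps $\phi_k$ are nondecreasing, so $u_j=\min\mathcal S_j$. For some $0\le j\le L-2$, the interval $(u_j,u_{j+1}]$ contains no new time. List the points of $\mathcal S\cap[u_j,u_{j+1}]$ as
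$$u_j=t_0<t_1<\dots<t_d=u_{j+1}.$$
Here $d\le L-2$, because $(u_j,u_{j+1}]$ contains at most $s_k$ marks of type $k$. Choose $l_a$ with $t_a\in\mathcal S_{l_a}$, taking $l_0=j$ and $l_d=j+1$. Since $u_{l_a}\le t_a$, every $l_a$ is at most $j+1\le L-1$.

For $1\le a\le d$, the time $t_a$ is not new, so $I_k(t_{a-1})=I_k(t_a)$ for some $k$. Then $\phi_k(t_{a-1})=\phi_k(t_a)$ lies in both $\mathcal S_{l_{a-1}+1}$ and $\mathcal S_{l_a+1}$. Hence $|\lambda^{l_{a-1}+1}-\lambda^{l_a+1}|\le2\Xi$. Summing over $a$ gives
$$|\lambda|^L|1-\lambda|\le|\lambda^{j+1}-\lambda^{j+2}|\le2L\,\Xi .$$

*Step 3.* Combining this with (3.10), we obtain $2\kappa|\lambda|^{2L}|1-\lambda|^2\le1-|\lambda|^2$. If $|\lambda|^{2L}>1/2$, then (3.9) follows because $\lambda\ne1$. Otherwise $1-|\lambda|^2\ge1/(2L)>4\kappa$, and (3.9) holds again. □

If nothing is assumed about the dropped entries, the weights or the counts, no uniform margin is possible. In that setting a refinement of the maximum-norm argument of [3,4] gives the whole domain, up to its boundary.

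**Theorem 3.5.** *Let $A$ be an H-matrix with any H-compatible multisplitting. Algorithm 2.1 converges for all inner counts $s(k,i)\ge1$ if*
$$\max_k\max\{\omega,\ \omega_k,\ \omega\omega_k\}<\frac2{1+\rho}. \tag{3.11}$$
*Conversely, let $K\ge2$ and $0<\rho<1$, and suppose the left side of (3.11) exceeds the right side. Then convergence fails for some M-matrix with this value of $\rho$, some H-compatible multisplitting and some constant inner count.*

**Proof.** Put $\hat\omega=\max\{1,\omega_1,\dots,\omega_K\}$. Choose $r\in(\rho,1)$ with $\max\{1,\omega\}\,\hat\omega(1+r)<2$, and apply Lemma 2.1. Then $\hat r=\hat\omega(1+r)-1$ satisfies $r\le\hat r<1$ and $\omega(1+\hat r)<2$.

Let $y=T_kz$ and $d=(\Delta_k)_{pp}$. Row $p$ of $M_ky=N_kz$ reads
$$(1+d)y_p=dz_p+\xi_p,\qquad|\xi_p|\le r\max\{\|y\|,\|z\|\}.$$
Choosing $p$ with $|y_p|=\|y\|$ shows that $\|y\|\le\|z\|$. Thus, for every $p$,
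$$(R_kz)_p=(1-\theta)z_p+\theta\xi_p,\qquad\theta=\frac{\omega_k}{1+d}\le\hat\omega,\qquad|\xi_p|\le r\|z\|.$$
If $\theta>1$, this gives $|(R_kz)_p|\le\hat r\|z\|$. So in all cases, with $\theta'=\min\{\theta,1\}$,
$$|(R_kz)_p-(1-\theta')z_p|\le\theta'\hat r\|z\|.$$
In particular $\|R_k\|\le1$. By induction, the same inequality holds for $R_k^s$ with $\theta'$ replaced by $1-(1-\theta')^s\in[\theta',1]$.

Let $t_0>0$ be the least $\theta'$ over all $k$ and $p$. Averaging with the weights $(E_k)_{pp}$ gives
$$\|H_i\|\le\max_{t_0\le t\le1}\big(|1-\omega t|+\omega t\hat r\big)<1 .$$
This bound does not depend on $i$, so the iteration converges.

For the converse, take $A=\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix}$. With $E_k=M_k=I$ for one $k$ and $s$ inner steps, the iteration matrix has the eigenvalue
$$1-\omega+\omega\big(1-\omega_k(1+\rho)\big)^s.$$
If $\omega\omega_k>2/(1+\rho)$, it is less than $-1$ for $s=1$. If $\omega_k>2/(1+\rho)$, it exceeds 1 for $s=2$.

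In the remaining case, $\omega>2/(1+\rho)$ and all $\omega_k<2$. Take $E_1=\operatorname{diag}(1,0)$, $E_2=\operatorname{diag}(0,1)$, $M_1=\operatorname{diag}(1,1+d)$ and $M_2=\operatorname{diag}(1+d,1)$, with all other weights zero. As $d\to\infty$ and then $s\to\infty$, the iteration matrix tends to $I-\omega A$, which has an eigenvalue less than $-1$. So convergence fails for suitable finite $s$ and $d$. □

**Remark 3.2.** Since $1+\bar\rho\ge\hat\omega(1+\rho)$, condition (1.2) implies (3.11). Thus Theorem 3.5 contains [4, Theorem 3.1], and it does not need $\operatorname{diag}(|M_k|)\le|D|$. Its range for $\omega$ is strictly larger, for example, when all $\omega_k\le1$ and some $\omega_k<1$. The converse refers to the class without the diagonal hypothesis.

## 4. Examples

The values in this section come from closed formulas.

**Example 4.1.** Let $A$ be an H-matrix from a five-point discretization on a rectangular grid, for instance of a convection–diffusion equation. Obtain $M_k$ by deleting, in both coordinate directions, the couplings between grid lines $j$ and $j+1$ for all $j\equiv k\pmod K$. This gives $K$ staggered block Jacobi splittings, and each coupling is dropped exactly once. Take $E_k=I/K$, $\omega_k=1$ and $s(k,i)=1$. Table 4.1 compares the resulting bounds.

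**Table 4.1.** Upper bounds for $\omega$, with decimals rounded.

| $\rho$ | Bound (1.2) | (3.2), $K=2$ | (3.2), $K=3$ | (3.2), $K=4$ | (3.2), $K=10$ |
|---|---|---|---|---|---|
| 0.9 | 1.053 | 1.147 | 1.195 | 1.223 | 1.285 |
| 0.99 | 1.005 | 1.114 | 1.169 | 1.202 | 1.274 |
| $\to1$ | 1 | 10/9 | 7/6 | 6/5 | 14/11 |

**Example 4.2.** Let $A=\begin{pmatrix}1&-\rho\\\rho&1\end{pmatrix}$, and let $M_1$ and $M_2$ be its upper and lower triangular parts. Take $E_1=\operatorname{diag}(1,0)$, $E_2=\operatorname{diag}(0,1)$, $\omega_k=1$ and one inner step. Then $E_kN_k=0$, so (b) holds for every $\gamma$. However, $H=(1-\omega-\omega\rho^2)I$, and convergence requires $\omega<2/(1+\rho^2)$. Hence neither condition (c) in Theorem 3.1 nor the lower bound on the weights in Theorem 3.4 can be omitted.

**Example 4.3.** Use the cyclic example from the proof of Theorem 3.2, with $\omega_k=1$ and $s$ inner steps. Then $g(\xi)$ is replaced by $\xi^{K(s-1)}g(\xi)$. The expansion corresponding to (3.8) gives divergence, for suitable $n$ and $\rho$, as soon as
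$$\omega>1+\frac{K^2-1}{3\big((2s-1)K+1\big)^2}.$$
So the margin in Theorem 3.4 must depend on the inner counts.

For $s=1$ and $\omega>1$, formula (3.7) gives $\rho(|H|)=\omega-1+\omega g(\rho)$, which exceeds 1 when $\rho$ is near 1. Thus Theorem 3.1 cannot be proved by estimating $|H|$. By the Chazan–Miranker criterion $\rho(|H|)<1$ (see [8]), it also does not extend to arbitrary asynchronous iterations with $H$.

## 5. Conclusion

Splittings that drop different entries permit over-relaxation by an amount independent of the H-matrix, under the weight conditions of Theorem 3.1 or Theorem 3.4. For one inner step, equal weights, equal inner parameters and no entry dropped twice, the exact threshold is $(4K+2)/(3K+3)$. For general H-compatible multisplittings with varying counts, the domain is (3.11), up to its boundary.

We have proved optimality of $\delta$ only for $\gamma=1/K$, and the constant in Theorem 3.4 is small and not claimed to be sharp. It remains open whether a matrix-independent margin persists for bounded but varying inner counts, or for incomplete factorizations that are not H-compatible.
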